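# A Square-Root Law for Functional Quantile Regression with Interactions Among Independent Scores

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose that every conditional quantile of a scalar response is a sum of unknown functions of at most $d$ of the first $s$ principal component scores of a curve. The case $d=1$ is the functional additive quantile model. We take the scores to be observed, independent and of known distribution, and we impose a fourth-moment bound and a weak smoothness bound, but no sparsity. For fixed $d$ and integrated squared loss, uniformly consistent estimation of the quantiles is possible if and only if $n/s^d\to\infty$. We prove that for the differences between quantiles, as functions of the curve, it is possible if and only if $n/s^{d/2}\to\infty$. Thus the whole conditional distribution, apart from its location, can be learned from the square root of the sample size that the location requires. If the conditional mean is known and $d\ge2$, the threshold is $s^{\lfloor d/2\rfloor}$. The gain comes from the fact that quantiles cannot cross. The $s^{d/2}$ bound also holds with estimated scores when the curves are Gaussian and the total score error is small. We do not give a computationally efficient estimator.

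*Key words and phrases:* Functional ANOVA, functional data, heteroscedasticity, minimax risk, noncrossing quantiles, sample complexity.

## 1. Introduction

Quantile regression on a curve $X$ is used to learn how the spread, skewness and tails of a response $y$ vary with $X$. Kato (2012) studied the linear version. Following the mean model of Müller and Yao (2008), Zhang, Lian, Li and Zhu (2021) proposed the additive version

$$Q_y(\tau|X)=\alpha(\tau)+\sum_{k=1}^s f_{k,\tau}(\zeta_k),\tag{1.1}$$

where $\zeta=(\zeta_1,\dots,\zeta_s)\in[0,1]^s$ collects the transformed principal component scores of $X$. Their theory treats one level $\tau$ and a fixed number of nonzero components. Their data analysis selects different components at different levels, and they list the crossing of fitted quantiles as a problem for future work.

The information that quantile regression adds to mean regression lies in such differences between levels. We ask how many observations are needed to recover them when nothing is sparse. We answer this for (1.1) and for its extension to interactions of any fixed order $d$,

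$$Q_y(\tau|X)=Q_\tau(\zeta)=\sum_{S\subseteq\{1,\dots,s\},\ |S|\le d}f_{S,\tau}(\zeta_S),\qquad 0<\tau<1.\tag{1.2}$$

Let $m=\int_0^1Q_\tau\,d\tau$ be the conditional mean, and call $D_\tau=Q_\tau-m$ the *shape*. It determines the conditional law of $y-m(\zeta)$ and every contrast $Q_{\tau'}-Q_\tau$.

Assume that the scores are observed, independent and uniform, that (1.2) holds at all levels, and that the moment and smoothness bounds of Section 3 hold. We obtain the following thresholds.

| Target | Uniformly consistent estimation is possible if and only if |
|---|---|
| Quantiles $Q$ | $n/s^{d}\to\infty$ |
| Shape $D$ | $n/s^{d/2}\to\infty$ |
| Shape $D$, with $m$ known and $d\ge2$ | $n/s^{\lfloor d/2\rfloor}\to\infty$ |

The first line is a parameter count. The second is the main result. For example, with all pairwise interactions present, the quantiles need order $s^2$ observations, whereas their differences need only order $s$.

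There are two obstacles. Each contrast has order $s^d$ coefficients. Moreover, the location cannot be estimated, so residuals are unavailable. One fact addresses both. As $s$ grows, a function with interactions of order $d$ becomes *conditionally normal* given the functions of order $\lfloor d/2\rfloor$ and its influential individual scores. A contrast between ordered levels is nonnegative, so its conditional variance must vanish. It therefore depends on these low-order features alone. The rest of the location acts as conditionally normal noise. The variance of this noise is determined by quadratic functionals that can be estimated from order $s^{d/2}$ observations.

Work on additive and interaction quantile models has concentrated on the quantile itself, in fixed dimension or under sparsity; see Horowitz and Lee (2005), Lin et al. (2013) and Lv et al. (2018). For mean regression, Yao and Müller (2010) and Jiao and McKeague (2026) consider interactions among scores. Ferrere, Gamboa and Loubes (2026) study dense additive mean models, whose risk is linear in the number of components.

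Noncrossing is usually treated as a property to be enforced (Bondell, Reich and Wang (2010); Chernozhukov, Fernández-Val and Galichon (2010)). For linear quantiles on a cube, it amounts to an $\ell_1$ bound on slope differences, as Szendrei, Bhattacharjee and Schaffer (2024) emphasize. That explanation fails with interactions: $(s^{-1/2}\sum_kx_k)^2$ is nonnegative and has order $s^2$ equal coefficients. The logarithmic sample bound of Eskenazis and Ivanisvili (2022) for low-degree functions does not apply either, because it requires a two-sided uniform bound.

The closest statistical results concern a single number. In a dense linear model with $p$ regressors and a known design covariance, a constant noise variance can be estimated from order $\sqrt p$ observations (Dicker (2014); Verzelen and Gassiat (2018); Kong and Valiant (2018)). We show that, in (1.2), the same square root suffices for the entire covariate-dependent noise distribution. We know of no earlier result of this kind.

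Several ideas in the proofs are borrowed. Decompositions of Gaussian polynomials into nearly normal pieces are due to De and Servedio (2014) and Herry, Malicet and Poly (2023), and the half degree appears in the normality criterion of the latter. Our Lemma 1 follows the approach of de Jong (1990) and Nourdin and Peccati (2009). We prove the versions needed for nonparametric components. Our quadratic functionals are a form of tensor unfolding, as in Montanari and Sun (2018).

Section 2 constructs the estimator, Section 3 states the results, and Section 4 discusses what remains open. The proofs follow in the Supplementary Material.

## 2. Proposed Methodology

We observe $n$ independent copies of $(y,\zeta)$. Fix $d\ge1$, let $s\ge d$, and put $q=\lfloor d/2\rfloor$. For functions on $[0,1]^s$, $\|\cdot\|_t$ is the Lebesgue $L_t$ norm, $\|\cdot\|=\|\cdot\|_2$, and $\langle\cdot,\cdot\rangle$ is the inner product. The loss is

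$$\ell(\hat D,D)=\int_0^1\|\hat D_\tau-D_\tau\|^2\,d\tau .$$

For two shapes, this is the mean squared 2-Wasserstein distance between the centered conditional laws. The model class $\mathcal P_s$ is specified in Section 3.

We use the Walsh basis. For a finitely supported binary sequence $a$, let $\chi_a(x)=(-1)^{\sum_ja_jx_j}$, where the $x_j$ are the binary digits of $x$. For $\alpha=(\alpha_1,\dots,\alpha_s)$, let $\chi_\alpha(\zeta)=\prod_k\chi_{\alpha_k}(\zeta_k)$. The support of $\alpha$ is $\{k:\alpha_k\ne0\}$, and $|\alpha|$ is its size. These functions form an orthonormal basis, and $\chi_\alpha\chi_\beta=\chi_{\alpha+\beta}$ with addition modulo 2. Model (1.2) says that $\langle Q_\tau,\chi_\alpha\rangle=0$ for $|\alpha|>d$.

Throughout, $K,R\in\{2,4,8,\dots\}$. A function has *resolution* $K$ if it is constant on the dyadic cubes of side $1/K$. Let $A_K$ denote averaging over these cubes. Let $V_{j,K}$ be the span of the $\chi_\alpha$ of resolution $K$ with $|\alpha|\le j$, and let $\Pi_{j,K}$ be the orthogonal projection onto it. Its dimension is at most $(sK)^j$.

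The estimator matches two families of *features* of a law $P$. The first is

$$\varphi_P(f,t)=E\exp[\mathrm i\{f(\zeta)+ty\}],\qquad f\in S_R,\quad |t|\le R.\tag{2.1}$$

Here $S_R$ consists of the functions $f_0+\sum_{|\alpha|=1}c_\alpha\chi_\alpha$ of resolution $R$ with $f_0\in V_{q,R}$, $\|f_0\|\le R$ and $\sum|c_\alpha|\le R$. The second family is

$$T_P(l,K,b)=\|\Pi_{l,K}(bm)\|^2,\qquad q<l\le d,\quad K\le R,\quad b\in V_{d-l,K},\quad\|b\|\le1.\tag{2.2}$$

Let $\delta_R(P,P')$ be the supremum of the absolute differences between corresponding features of $P$ and $P'$.

Given $R$ and $B\ge1$, the procedure has three steps. Write $[x]_B=\max\{-B,\min(x,B)\}$.

1. Estimate (2.1) by sample averages.

2. For each $(l,K)$, put $p_1=\dim V_{d-l,K}$. Take a $1/B$-net of the unit ball of $V_{d-l,K}$ with at most $(3B)^{p_1}$ points. From the first $n_1=\lfloor n/2\rfloor$ observations, define $\hat g_b\in V_{l,K}$ by
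$$\langle\hat g_b,f\rangle=\frac1{n_1}\sum_{i\le n_1}[y_ib(\zeta_i)]_B\,f(\zeta_i)\qquad\text{for all }f\in V_{l,K}.$$
Divide the other observations into $\lceil16p_1\log(3B)\rceil$ equal blocks, discarding any remainder. For $b$ in the net, estimate (2.2) by the median of the block averages of $y\,b(\zeta)\hat g_b(\zeta)$. For other $b$, use a nearest net point.

3. Fix a sequence of laws in $\mathcal P_s$ whose quantile functions are $L_2$-dense in the class. Select the first law whose features are all within $1/(2R)$ of the estimates, and let $\hat D$ be its shape. If there is none, set $\hat D=0$.

The function $\hat g_b$ need not be consistent. Only one inner product involving it has to be accurate. When $m$ is known, we omit Step 2 and match (2.1) within the laws having that conditional mean.

## 3. Asymptotic Properties

### 3.1. Estimation of the shape

Fix $L\ge4$ and $0<r\le1$. Let $\mathcal P_s$ be the set of laws satisfying the following conditions.

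**(C1) Condition on the scores:** $\zeta_1,\dots,\zeta_s$ are independent and uniform on $[0,1]$.

**(C2) Condition on the response:** Model (1.2) holds for every $\tau\in(0,1)$, with square-integrable components, and $Ey^4\le L$.

**(C3) Condition on the component functions:** For every $K$, $\int_0^1\|Q_\tau-A_KQ_\tau\|^2d\tau\le LK^{-2r}$.

Condition (C1) holds for a Gaussian process when the standardized scores are transformed by the normal distribution function. By the Poincaré inequality on cubes, (C3) holds if $\int_0^1\sum_k\|\partial Q_\tau/\partial\zeta_k\|^2d\tau\le L$. All components may be nonzero and of comparable size. No conditional density and no smoothness in $\tau$ are required.

The central step is that the features determine the shape, uniformly in $s$.

**Proposition 1.** *For every $\varepsilon>0$ there is $R=R(\varepsilon,d,L,r)$ such that, for all $s\ge d$ and all $P,P'\in\mathcal P_s$ with shapes $D,D'$,*
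$$\delta_R(P,P')\le1/R\quad\Longrightarrow\quad\ell(D,D')\le\varepsilon .$$

**Theorem 1.** *For every $\varepsilon>0$ there are $R$, $B$ and $C_\varepsilon$, depending only on $\varepsilon,d,L,r$, such that the estimator of Section 2 satisfies*
$$\sup_{P\in\mathcal P_s}E\,\ell(\hat D,D)\le\varepsilon\qquad\text{whenever }n\ge C_\varepsilon s^{d/2}.$$
*If $m$ is known and $d\ge2$, then $n\ge C_\varepsilon s^{\lfloor d/2\rfloor}$ suffices.*

**Remark 1.** The estimator $(\int\hat D_\tau^2d\tau)^{1/2}$ of the conditional standard deviation has squared $L_2$ error at most $\ell(\hat D,D)$. Contrasts at fixed levels can also be recovered. Suppose that the conditional density is uniformly bounded below in fixed neighborhoods of $Q_\tau$ and $Q_{\tau'}$. Averaging $\hat D$ over windows of small width $h$ at these levels then estimates $Q_{\tau'}-Q_\tau$ with $L_2$ error $O(h+\{\ell(\hat D,D)/h\}^{1/2})$.

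### 3.2. Lower bounds and thresholds

Define the minimax risks
$$\mathfrak R_Q=\inf_{\hat Q}\sup_{\mathcal P_s}E\,\ell(\hat Q,Q),\qquad \mathfrak R_D=\inf_{\hat D}\sup_{\mathcal P_s}E\,\ell(\hat D,D).$$
Let $\mathfrak R_0$ be the supremum over $m$ of the minimax risk for $D$ among the laws in $\mathcal P_s$ with conditional mean $m$.

**Theorem 2.** *There is $c=c(d)>0$ such that, for $n\ge2$ and $s\ge d$:*

*(i) $\mathfrak R_Q\ge c\min(1,s^d/n)$;*

*(ii) $\mathfrak R_0\ge c\min(1,s^{\lfloor d/2\rfloor}/n)$ if $d\ge2$;*

*(iii) $\mathfrak R_D\ge c\min(1,s^d/n^2)$;*

*(iv) $\mathfrak R_D\ge c/\log n$ if $n\log^{d+1}n\le cs^d$.*

**Corollary 1.** *Fix $d,L,r$, and let $s=s_n\ge d$ be any sequence. Then*
$$\mathfrak R_Q\to0\iff n/s^d\to\infty,\qquad\mathfrak R_D\to0\iff n/s^{d/2}\to\infty .$$
*For $d\ge2$, $\mathfrak R_0\to0$ if and only if $n/s^{\lfloor d/2\rfloor}\to\infty$.*

**Remark 2.** Part (iv) shows that, over almost the whole range between the two thresholds, convergence can be no faster than logarithmic. The constant $C_\varepsilon$ comes from a compactness argument, and we do not obtain an explicit upper rate.

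### 3.3. Approximate models and estimated scores

Call the law of $(\tilde y,\tilde\zeta)$ an *$\eta$-perturbation* of $P\in\mathcal P_s$ if:

- $E\tilde y^4\le L$;
- $\tilde\zeta$ has a density $\pi$ on $[0,1]^s$ with $\int\pi^2\le2$;
- it can be coupled with $(y,\zeta)\sim P$ so that $\Pr(\tilde\zeta\ne\zeta\text{ or }|\tilde y-y|>\eta)\le\eta$.

**Theorem 3.** *For every $\varepsilon>0$, the constants in Theorem 1 and constants $\eta,\kappa>0$, all depending only on $\varepsilon,d,L,r$, can be chosen so that the following hold for every $P\in\mathcal P_s$.*

*(i) If $n\ge C_\varepsilon s^{d/2}$ and the data are i.i.d. from an $\eta$-perturbation of $P$, then $E\,\ell(\hat D,D)\le\varepsilon$.*

*(ii) Let $X$ be Gaussian with standardized scores $z\in\mathbb R^s$, and let $\zeta=\Phi(z)$ coordinatewise, with $\Phi$ the standard normal distribution function. Let $\hat z$ be a fixed affine function of $X$ and of Gaussian measurement errors independent of $(y,X)$. If $E|\hat z-z|^2\le\kappa^2$, then the law of $(y,\Phi(\hat z))$ is an $\eta$-perturbation of $P$.*

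**Remark 3.** The tolerance $\eta$ does not depend on $s$ or $n$. Hence the gain does not rest on the model being exact in rarely visited parts of the cube.

Part (ii) applies conditionally on a score estimator trained on $N$ other curves, which need no responses. If the $k$th mean squared score error has order $k^2/N$, as in Lemma 1 of Zhang et al. (2021) under its conditions, then $N\gg s^3$ meets the requirement. For small $d$, this exceeds the threshold for $n$.

## 4. Conclusion

Under (C1)–(C3), the ordering of quantiles halves the exponent in the sample size needed for their differences, even though the location remains unknown. Independence of the scores and validity of the model at all levels are both used in the proof. Three questions are left open: an explicit upper rate, a polynomial-time estimator, and the threshold when the eigenfunctions must be learned from the same $n$ curves.

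## Supplementary Material

In S1–S4, the constant $C$ depends only on $d,L,r$ and the resolution $K$ or $R$. It never depends on $s$, $n$ or $B$.

### S1. Approximate Gaussian integration by parts

Bonami's inequality states that a polynomial of degree $k$ in independent uniform signs satisfies $\|f\|_t\le(t-1)^{k/2}\|f\|$ for $t\ge2$ (O'Donnell (2014, Theorem 9.21)). The same holds for standard normal variables. Elements of $V_{j,K}$ have degree at most $j\log_2K$ in the digit signs, so
$$\|f\|_t\le C_t\|f\|,\qquad f\in V_{2d,K}.\tag{S.1}$$

We also need a product bound whose constant involves the resolution of only one factor:
$$\|bg\|\le C\|b\|\|g\|,\qquad b\in V_{d,K},\quad g\in V_{d,K'},\quad K'\text{ arbitrary}.\tag{S.2}$$
To see this, write $g=\sum_\gamma g_\gamma\chi_\gamma$, where $\chi_\gamma$ involves only digits beyond the first $\log_2K$ and $g_\gamma\in V_{d,K}$. Then $\|bg\|^2=\sum_\gamma\|bg_\gamma\|^2\le C\|b\|^2\sum_\gamma\|g_\gamma\|^2$ by (S.1).

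**Lemma 1.** *Let $1\le j\le d$ and $G,H\in V_{j,K}$. Suppose that $|E(Gh)|\le\eta$ for every $h$ of the following types:*

*(a) $h\in V_{j-1,K}$ with $\|h\|\le1$;*

*(b) $h=\chi_\alpha$ of resolution $K$ with $|\alpha|=1$;*

*(c) $h=fg$ with $f\in V_{a,K}$, $g\in V_{j-a,K}$, $1\le a<j$ and $\|f\|,\|g\|\le1$.*

*Then*
$$|E(Ge^{\mathrm iH})-\mathrm iE(GH)\,Ee^{\mathrm iH}|\le C\eta(1+\|H\|)^2 .$$

*Proof.* Write $f_\alpha=\langle f,\chi_\alpha\rangle$. By (a), the part of $G$ with $|\alpha|<j$ has norm at most $\eta$. Removing it changes the left side by at most $\eta(1+\|H\|)$ and preserves the hypothesis with $C\eta$ in place of $\eta$. We may therefore assume that $G_\alpha=0$ unless $|\alpha|=j$.

Let $\Delta_kf$ be the part of $f$ whose indices have $k$ in their support. Then $\sum_k\Delta_kG=jG$ and $\sum_k\|\Delta_kH\|^2\le j\|H\|^2$. Moreover,
$$\max_k\|\Delta_kG\|\le C\eta .\tag{S.3}$$
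For $j=1$, this follows from (b). For $j\ge2$, write $\Delta_kG=\sum_{a\ne0}\chi_a(\zeta_k)g_a$, a sum of $K-1$ terms with $g_a\in V_{j-1,K}$ not depending on $\zeta_k$. By (c), $\|g_a\|^2=E\{G\chi_a(\zeta_k)g_a\}\le C\eta\|g_a\|$.

Since $H-\Delta_kH$ does not depend on $\zeta_k$, we have $E\{\Delta_kG\,e^{\mathrm i(H-\Delta_kH)}\}=0$. Put $\Gamma=\sum_k\Delta_kG\,\Delta_kH$. The bound $|1-e^{-\mathrm ix}-\mathrm ix|\le x^2/2$ gives
$$|jE(Ge^{\mathrm iH})-\mathrm iE(\Gamma e^{\mathrm iH})|\le\sum_k\|\Delta_kG\|\,\|\Delta_kH\|_4^2\le C\eta\|H\|^2 .$$
Because $E\Gamma=jE(GH)$, it remains to show that $\|\Gamma-E\Gamma\|\le C\eta\|H\|$.

Take $Z\in V_{2j,K}$ with mean zero and norm one. Then
$$E(\Gamma Z)=\sum_{\alpha,\beta}|\operatorname{supp}\alpha\cap\operatorname{supp}\beta|\;G_\alpha H_\beta Z_{\alpha+\beta}.$$

First consider the terms in which some $k$ lies in the supports of all three of $\alpha$, $\beta$ and $\alpha+\beta$. With $f^+=\sum|f_\alpha|\chi_\alpha$, their absolute values sum to at most
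$$j\sum_kE(\Delta_kG^+\,\Delta_kH^+\,\Delta_kZ^+)\le C\sum_k\|\Delta_kG\|\|\Delta_kH\|\|\Delta_kZ\|\le C\eta\|H\|,$$
by (S.1) and (S.3).

In every other term, $\alpha$ and $\beta$ agree on their common support. Hence $\alpha=u+v$ and $\beta=u+w$ for a unique triple $u,v,w$ with pairwise disjoint supports, and the weight of the term is $a=|u|$. Terms with $a=0$ vanish. If $a=j$, then $v=w=0$, and the term vanishes because $Z_0=0$.

For $1\le a<j$, index matrices by $|u|=a$, $|v|=j-a$ and $w$. Set $\mathbf G_{uv}=G_{u+v}$, $\mathbf H_{uw}=H_{u+w}$ and $\mathbf Z_{vw}=Z_{v+w}$ when the two supports are disjoint, and set the entries to zero otherwise. The contribution is $a\operatorname{tr}(\mathbf H^T\mathbf G\mathbf Z)$.

If the supports of $u$ and $v$ meet, then $|u+v|<j$ and $G_{u+v}=0$. Thus the bilinear form of $\mathbf G$ is $(f,g)\mapsto E(Gfg)$, and (c) gives $\|\mathbf G\|_{\rm op}\le C\eta$. Counting the splittings of a support gives $\|\mathbf H\|_F^2\le2^j\|H\|^2$ and $\|\mathbf Z\|_F^2\le4^j$. The contribution is therefore at most $C\eta\|H\|$ in absolute value. ∎

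### S2. Conditional normality in the limit

Fix a sequence $(s_N)$ and a free ultrafilter on the positive integers. In S2 and S3, limits in $N$ are taken along this ultrafilter. The $N$th probability space carries $\zeta$, uniform on $[0,1]^{s_N}$, and an independent uniform variable $U$.

The joint laws of finitely many tight sequences of random variables converge weakly along the ultrafilter, and these limits are consistent. By Kolmogorov's extension theorem, there is one probability space carrying a variable $f^*$ for every tight sequence $(f_N)$, with these joint laws.

The map $(f_N)\mapsto f^*$ preserves continuous operations and nonnegativity almost surely. Expectations converge under uniform integrability, and always $\|f^*\|\le\lim\|f_N\|$. The variable $U^*$ is uniform and independent of all limits of functions of $\zeta$.

On this space, define the following objects.

- $\mathcal V_{j,K}$ is the set of $f^*$ with $f_N\in V_{j,K}$ and $\sup_N\|f_N\|<\infty$. Put $\mathcal V_j^0=\bigcup_K\mathcal V_{j,K}$, and let $\mathcal V_j$ be its closure in $L_2$.
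- $\mathcal S$ is the linear span of $\mathcal V_q^0$ and all limits of sequences $(\chi_{\alpha_N})$ of fixed resolution with $|\alpha_N|=1$. Let $\mathcal F$ be the completed $\sigma$-field generated by $\mathcal S$.
- For $q<j\le d$, $\mathcal R_j$ is the span of $\mathcal V_{j-1}^0$, $\mathcal S$, and the products $fg$ with $f\in\mathcal V_a^0$, $g\in\mathcal V_{j-a}^0$ and $1\le a\le j/2$. Let $\mathcal G_j$ be its orthogonal complement in $\mathcal V_j$.

By (S.1), all moments converge on $\mathcal V_j^0$. By (S.2), for $a,j\le d$, multiplication by $b\in\mathcal V_a^0$ is a bounded map from $\mathcal V_j$ into $\mathcal V_{a+j}$.

**Lemma 2.** *The spaces $\mathcal G_{q+1},\dots,\mathcal G_d$ are mutually orthogonal. Together they form a centered Gaussian family independent of $\mathcal F$. For $l\le d$,*
$$\mathcal V_l=\mathcal A_l\oplus\bigoplus_{q<j\le l}\mathcal V_{l-j}\otimes\mathcal G_j,\qquad\mathcal A_l=\mathcal V_l\cap L_2(\mathcal F),\tag{S.4}$$
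*where $\otimes$ denotes the closed span of products. In particular, every element of $\mathcal V_d$ is conditionally normal given $\mathcal F$, and every nonnegative element is $\mathcal F$-measurable.*

*Proof.* We first show that
$$E(Ge^{\mathrm iH})=\mathrm iE(GH)\,Ee^{\mathrm iH},\qquad G\in\mathcal G_j,\quad H\in\mathcal V_j.\tag{S.5}$$
Both sides are $L_2$-continuous in $G$ and $H$. We may thus assume that $H\in\mathcal V_{j,K}$ for all large $K$, and replace $G$ by its projection $G^K$ onto the closure of $\mathcal V_{j,K}$. This projection is orthogonal to $\mathcal R_j\cap\mathcal V_{j,K}$.

Fix $K$ and $\gamma>0$. Choose $\bar G\in\mathcal V_{j,K}$, the limit of a sequence $(G_N)$, with $\|\bar G-G^K\|\le\gamma$. Let $h_N$ maximize $|E(G_Nh)|$ over the functions listed in Lemma 1. The type of $h_N$, and the order $a$ in type (c), are constant on a set in the ultrafilter. Hence $h^*\in\mathcal R_j\cap\mathcal V_{j,K}$ and $\|h^*\|\le C$, so
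$$\lim|E(G_Nh_N)|=|E\{(\bar G-G^K)h^*\}|\le C\gamma .$$
Apply Lemma 1 and take the limit in $N$. Letting $\gamma\to0$, and then $K\to\infty$, proves (S.5).

For $j'<j$, we have $\mathcal G_{j'}\subseteq\mathcal V_{j-1}$, which is orthogonal to $\mathcal G_j$. Take $F\in\mathcal S$ and $G_j\in\mathcal G_j$ for $q<j\le d$. The variable $H_0=F+\sum_{j'<j}G_{j'}$ lies in $\mathcal V_j$ and is orthogonal to $G_j$. By (S.5), $\psi(t)=Ee^{\mathrm i(H_0+tG_j)}$ satisfies $\psi'(t)=-t\|G_j\|^2\psi(t)$. Removing the $G_j$ in decreasing order gives
$$Ee^{\mathrm i(F+\sum_jG_j)}=e^{-\sum_j\|G_j\|^2/2}\,Ee^{\mathrm iF}.$$
All the spaces involved are linear, so this proves joint normality and independence from $\mathcal F$.

In (S.4), $l-j\le d-q-1\le q$, so $\mathcal V_{l-j}\subseteq L_2(\mathcal F)$. The summands are therefore orthogonal, and their sum is closed. Each lies in $\mathcal V_l$, by boundedness of multiplication and the identity $\|bG\|=\|b\|\|G\|$ for independent $b$ and $G$.

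We prove the reverse inclusion by induction on $l$. It is immediate for $l\le q$. For $l>q$, the right side of (S.4) contains $\mathcal G_l$, $\mathcal S$ and, by induction, $\mathcal V_{l-1}$. It remains to treat a product $fg$ with $f\in\mathcal V_a^0$, $g\in\mathcal V_{l-a}^0$ and $1\le a\le l/2$. Since $a\le q$, the factor $f$ is $\mathcal F$-measurable. Expand $g$ by the induction hypothesis. Multiplication by $f$ maps $\mathcal A_{l-a}$ into $\mathcal A_l$, and $\mathcal V_{l-a-j}\otimes\mathcal G_j$ into $\mathcal V_{l-j}\otimes\mathcal G_j$. This proves (S.4).

Finally, choose orthonormal bases $(G_{j\nu})_\nu$ of the $\mathcal G_j$. Every element of $\mathcal V_d$ has an expansion
$$\mu+\sum_{q<j\le d}\sum_\nu b_{j\nu}G_{j\nu},\qquad\mu\in\mathcal A_d,\quad b_{j\nu}\in\mathcal V_{d-j},\tag{S.6}$$
with countably many nonzero terms and $\sum\|b_{j\nu}\|^2<\infty$. Given $\mathcal F$, it is normal with mean $\mu$ and variance $v=\sum b_{j\nu}^2$. If it is nonnegative, then $v=0$ almost surely. ∎

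### S3. Proof of Proposition 1

Suppose that the proposition fails for some $\varepsilon$. Then there are $P_N,P_N'\in\mathcal P_{s_N}$ with
$$\delta_{2^N}(P_N,P_N')\le2^{-N},\qquad\ell(D_N,D_N')>\varepsilon .$$
Realize $y_N=Q_{N,U}(\zeta)$, and put $e_N=y_N-m_N(\zeta)$. Define the primed variables with the same $\zeta$ and $U$. All these variables are bounded in $L_4$, so
$$E(e^*-e'^*)^2=\lim\ell(D_N,D_N')\ge\varepsilon .\tag{S.7}$$

*Step 1: the shape is $\mathcal F$-measurable.* Divide $(0,1)$ into $M$ equal intervals. Let $\bar Q_{N,1}\le\dots\le\bar Q_{N,M}$ be the averages of $Q_{N,\tau}$ over them. Their mean is $m_N$.

By (C3) and Jensen's inequality, $\|\bar Q_{N,i}-A_K\bar Q_{N,i}\|^2\le MLK^{-2r}$. Since $A_K\bar Q_{N,i}\in V_{d,K}$, the limits $\bar Q_i^*$ and $m^*$ belong to $\mathcal V_d$. The differences $\bar Q_{i+1}^*-\bar Q_i^*$ are nonnegative, so Lemma 2 makes them $\mathcal F$-measurable. Each $\bar Q_i^*-m^*$ is a linear combination of these differences.

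Let $D^M(u)$ equal $\bar Q_i^*-m^*$ on the $i$th interval. This random step function is $\mathcal F$-measurable and nondecreasing, and it integrates to zero.

A nondecreasing function bounded in absolute value by $a$ is within squared $L_2$ distance $4a^2/M$ of its interval averages. Clipping $\tau\mapsto Q_{N,\tau}$ at $a=M^{1/4}$ therefore gives
$$E\{e^*-D^M(U^*)\}^2\le8a^2/M+2L/a^2=(8+2L)M^{-1/2}.$$
Thus $D^M$ converges in $L_2(\Pr\otimes\,du)$. Its limit $D^\infty$ is $\mathcal F$-measurable and nondecreasing, integrates to zero, and satisfies $e^*=D^\infty(U^*)$.

Expand $m^*$ as in (S.6). By the independence of $U^*$,
$$E(e^{\mathrm ity^*}\mid\mathcal F)=e^{\mathrm it\mu-t^2v/2}\int_0^1e^{\mathrm itD^\infty(u)}du,\qquad E(y^*\mid\mathcal F)=\mu .\tag{S.8}$$
The same holds with primes.

*Step 2: the conditional laws agree.* Every $F\in\mathcal S$ is the limit of a sequence that lies in $S_{2^N}$ for large $N$. The features (2.1) give $Ee^{\mathrm i(F+ty^*)}=Ee^{\mathrm i(F+ty'^*)}$ for all $F\in\mathcal S$ and all $t$. Since $\mathcal S$ is a linear space generating $\mathcal F$, the variables $y^*$ and $y'^*$ have the same conditional law given $\mathcal F$. In particular, $\mu=\mu'$.

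*Step 3: the normal variances agree.* Fix $q<l\le d$ and $b\in\mathcal V_{d-l}^0$, the limit of $(b_N)$. The limit of $\Pi_{l,K}(b_Nm_N)$ is the projection of $bm^*$ onto $\mathcal V_{l,K}$, because orthogonality passes to the limit. Let $\Pi_l$ be the projection onto $\mathcal V_l$. Using the features (2.2) and letting $K\to\infty$, we obtain
$$\|\Pi_l(bm^*)\|^2=\|\Pi_l(bm'^*)\|^2 .$$
By (S.4) and (S.6),
$$\|\Pi_l(bm^*)\|^2=\|\Pi_{\mathcal A_l}(b\mu)\|^2+\sum_{q<j\le l}\sum_\nu\|\Pi_{l-j}(b\,b_{j\nu})\|^2.\tag{S.9}$$

Define the trace-class operator $\Sigma_jf=\sum_\nu E(b_{j\nu}f)\,b_{j\nu}$ on $\mathcal V_{d-j}$. For any bounded linear map $J$ from $\mathcal V_{d-j}$ into $L_2$, the sum $\sum_\nu\|Jb_{j\nu}\|^2$ depends only on $J$ and $\Sigma_j$. Hence the $j$th term in (S.9) is determined by $\Sigma_j$. For $j=l$, the projection $\Pi_0$ is the expectation, and the term equals $E(b\,\Sigma_lb)$.

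We know that $\mu=\mu'$, and $\mathcal V_{d-l}^0$ is dense in $\mathcal V_{d-l}$. Induction on $l=q+1,\dots,d$ now gives $\Sigma_l=\Sigma_l'$ for every $l$. Taking $J$ to be multiplication by the indicator of an event $A$ shows that $E(v1_A)=E(v'1_A)$. Thus $v=v'$ almost surely.

*Step 4: deconvolution.* The normal factors in (S.8) and its primed version agree and never vanish. Cancel them for all rational $t$. Almost surely, $D^\infty$ and $D'^\infty$ map the uniform law to the same distribution. Both are nondecreasing, so they coincide almost everywhere. Therefore $e^*=e'^*$, contradicting (S.7). ∎

### S4. Proofs of Theorem 1 and Theorem 3(i)

Let the data come from an $\eta$-perturbation of $P$, with $0\le\eta\le1$. Write $\tilde E$ for expectation under this law. The case $\eta=0$ gives Theorem 1. Take $R$ from Proposition 1 with $\varepsilon/2$ in place of $\varepsilon$, and put $\lambda=(s^{d/2}/n)^{1/2}\le1$.

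By (S.1) and $\int\pi^2\le2$, we have $\tilde E|f|^t\le C_t\|f\|^t$ for $f\in V_{d,R}$.

We use symmetrization and contraction (Ledoux and Talagrand (1991, Lemma 6.3 and Theorem 4.12)). For a Lipschitz function $\psi$, a class $\mathcal H$, the empirical mean $E_n$, and independent signs $\sigma_i$,
$$E\sup_{h\in\mathcal H}|(E_n-\tilde E)\psi(h)|\le4\operatorname{Lip}(\psi)\operatorname{Rad}(\mathcal H),\qquad\operatorname{Rad}(\mathcal H)=E\sup_{h\in\mathcal H}\Big|\frac1n\sum_i\sigma_ih(y_i,\zeta_i)\Big|.\tag{S.10}$$
Also, $\operatorname{Rad}(\psi\circ\mathcal H)\le2\operatorname{Lip}(\psi)\operatorname{Rad}(\mathcal H)$ when $\psi(0)=0$. By Cauchy–Schwarz in an orthonormal basis, the unit ball of a $p$-dimensional subspace of $V_{d,R}$ has $\operatorname{Rad}\le C\sqrt{p/n}$. The same bound holds after multiplying its elements by $y$.

*The features (2.1).* The class $\{f+ty:f\in S_R,\ |t|\le R\}$ satisfies
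$$\operatorname{Rad}\le C\{(s^q+\log 2s)/n\}^{1/2}\le C\lambda .\tag{S.11}$$
The logarithm comes from the maximum over at most $sR$ Walsh functions with $|\alpha|=1$. Apply (S.10) to the sine and cosine. The perturbation changes each expectation by at most $(R+2)\eta$. The expected uniform error is therefore at most $C(\lambda+\eta)$.

*The features (2.2).* Fix $(l,K)$, and put $p_2=\dim V_{l,K}$. Since $d-l<d/2$,
$$p_1\le Cs^{d/2},\qquad p_1p_2\le Cs^d .\tag{S.12}$$
Below, $b$ ranges over the unit ball of $V_{d-l,K}$.

Define $g_b\in V_{l,K}$ by $\langle g_b,f\rangle=\tilde E(ybf)$ for $f\in V_{l,K}$. It is linear in $b$, and $\|g_b\|\le C$. For $\|f\|\le1$, the product $ybf$ has second moment at most $C$ under both laws. The coupling thus gives $\|g_b-\Pi_{l,K}(bm)\|\le C\sqrt\eta$, and
$$\big|\|g_b\|^2-T_P(l,K,b)\big|\le C\sqrt\eta .\tag{S.13}$$

Next, $\langle\hat g_b,g_b\rangle=E_{n_1}([yb]_B\,g_b)$ and $\|g_b\|^2=\tilde E(ybg_b)$. The functions $g_b$ lie in a ball of radius $C$ in a space of dimension at most $p_1$. We compare the two expressions in three steps.

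- Replacing $g_b$ by $[g_b]_B$ in the empirical mean costs at most $B\,E_{n_1}(|g_b|-B)_+$. Since $\tilde E(|g_b|-B)_+\le\tilde E|g_b|^3/B^2$, (S.10) bounds the expected supremum of this cost by $C/B+CB\lambda$.
- Write $4xz=(x+z)^2-(x-z)^2$ and apply contraction. The expected uniform deviation of $E_{n_1}([yb]_B[g_b]_B)$ from its mean is then at most $CB\lambda$.
- Since $|x-[x]_B|\le x^2/B$, that mean differs from $\tilde E(ybg_b)$ by at most $\tilde E(y^2b^2|g_b|+|yb|g_b^2)/B\le C/B$.

Consequently,
$$E\sup_b\big|\langle\hat g_b,g_b\rangle-\|g_b\|^2\big|\le C(B^{-1}+B\lambda).\tag{S.14}$$

By its definition, $\|\hat g_b\|\le B\Lambda$ for all $b$, where
$$\Lambda=\sup\{E_{n_1}|f|:f\in V_{l,K},\ \|f\|\le1\}.$$
By (S.10), $E\Lambda\le C(1+\sqrt{p_2/n})$.

Now condition on the first half of the sample. The variable $yb\hat g_b$ has mean $\langle\hat g_b,g_b\rangle$ and second moment at most $CB^2\Lambda^2$. Let $M=\lceil16p_1\log(3B)\rceil$, which is at most $n/2$ when $\lambda$ is small enough. By Chebyshev's inequality, each block average is within $CB\Lambda\sqrt{M/n}$ of this mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-M/8}\le(3B)^{-2p_1}$. The bound thus holds over the entire net with probability at least $1-1/(3B)$.

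By (S.12),
$$E\big(B\Lambda\sqrt{M/n}\big)\le CB\sqrt{\log3B}\Big(\sqrt{\frac{p_1}n}+\frac{\sqrt{p_1p_2}}n\Big)\le CB\sqrt{\log3B}\;\lambda .\tag{S.15}$$
Passing to a nearest net point changes $T_P$ by at most $C/B$.

*Completion.* The number of pairs $(l,K)$ depends only on $d$ and $R$. Choose $B$ large, and then $\eta$ and the upper bound on $\lambda$ small. By (S.11), (S.13)–(S.15) and Markov's inequality, all features are estimated to within $1/(4R)$ with probability at least $1-\varepsilon/(8\sqrt L)$.

For fixed $s$, convergence of quantile functions in $L_2$ implies convergence in $\delta_R$. On the above event, Step 3 therefore selects a law $\hat P$, and $\delta_R(P,\hat P)\le1/R$. Proposition 1 gives $\ell(\hat D,D)\le\varepsilon/2$. The loss never exceeds $4\sqrt L$, so its expectation is at most $\varepsilon$.

If $m$ is known, the features (2.2) of $P$ and $\hat P$ agree automatically. Only the first bound in (S.11) is then needed. For $d\ge2$, it is at most $C(s^q/n)^{1/2}$. ∎

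### S5. Proof of Theorem 3(ii)

We may write $y=Q_U(\zeta)$ with $U$ uniform and independent of $(z,\hat z)$. For $0\le t\le1$, the vector $z^t=z+t(\hat z-z)$ is Gaussian. Its mean has norm at most $\kappa$. By Bessel's inequality, $\|\operatorname{Cov}(z,\hat z-z)\|_F\le\kappa$, so its covariance is within $2\kappa+\kappa^2$ of the identity in Frobenius norm.

Let $v_k$ be the eigenvalues of this covariance, and let $a_k$ be the coordinates of the mean in its eigenbasis. For small $\kappa$, the density $\pi_t$ of $z^t$ relative to the standard normal law satisfies
$$E\pi_t(z)^2=\prod_k\{v_k(2-v_k)\}^{-1/2}\exp\{a_k^2/(2-v_k)\}\le1+C\kappa^2\le2 .$$
This gives the required density bound for $\hat\zeta=\Phi(\hat z)$. It also shows that the law of $\hat\zeta$ is within $C\kappa$ of the uniform law in total variation.

Fix $\gamma>0$. We approximate $Q_u\circ\Phi$ by a polynomial $h_u$, with $\int\|Q_u\circ\Phi-h_u\|^2du\le\gamma^2$ in Gaussian norm. First replace $Q_u$ by $A_KQ_u$, using (C3). Then replace each nonconstant factor $\chi_a\circ\Phi$ by its projection onto the Hermite polynomials of degrees $1,\dots,J$.

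These factors span a fixed space of dimension $K-1$, on which the projection tends to the identity in operator norm. Each product has at most $d$ factors, and parts with different supports remain orthogonal. Hence $K$ and $J$ can be chosen independently of $s$. The polynomial $h_u$ has degree at most $dJ$ and norm at most $\|Q_u\|$.

Gaussian hypercontractivity gives
$$E|\nabla h_u(z^t)|^2\le\sqrt2\sum_k\|\partial_kh_u\|_4^2\le C_\gamma\|Q_u\|^2 .$$
Integrating along $z^t$ and using Cauchy–Schwarz, we obtain
$$E|Q_U(\hat\zeta)-Q_U(\zeta)|\le(1+\sqrt2)\gamma+C_\gamma\kappa .$$
Choose $\gamma$, and then $\kappa$, so that this is at most $\eta^2/2$ and the total variation distance above is at most $\eta/2$.

Couple $\hat\zeta$ maximally with a uniform vector $\zeta'$, independently of $U$. Then $(Q_U(\zeta'),\zeta')$ has law $P$, and Markov's inequality gives the required coupling. ∎

### S6. Proofs of Theorem 2 and Corollary 1

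Here constants depend only on $d$. Let $W_j$ be the span of the products, over exactly $j$ distinct coordinates, of factors $\sqrt2\cos2\pi\zeta_k$ or $\sqrt2\sin2\pi\zeta_k$. These $2^j\binom sj$ products are orthonormal.

Write $f\in W_j$ as $\sum_Sf_S$, grouping by the coordinates used. Then $|f_S|\le2^{j/2}\|f_S\|$. Shifting $\zeta_k$ by $1/2$ modulo 1 changes the sign of $f_S$ exactly when $k\in S$. Applying Bonami's inequality to independent random shifts gives
$$\|f\|_t\le(2t)^{j/2}\|f\|,\qquad t\ge2 .\tag{S.16}$$
Also, $\partial_kf\in W_j$ and $\sum_k\|\partial_kf\|^2=4\pi^2j\|f\|^2$.

All errors $\epsilon$ below are independent of $\zeta$ and have fourth moment $3$. The preceding bounds and the Poincaré inequality show that the laws used below belong to $\mathcal P_s$ when $\rho$ is below a constant depending on $d$. In parts (iii) and (iv), this holds on the event $|\theta|^2\le8p$.

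The unit ball of a space of dimension $p\ge2$ contains $2^p$ points that are $1/2$-separated. Suppose that each corresponding sample law has Kullback–Leibler divergence at most $p(\log2)/4$ from a common law. Fano's inequality then says that any rule for identifying the point has maximal error probability at least $1/4$.

*Part (i).* Take $y=\rho b(\zeta)+\epsilon$, with $\epsilon\sim N(0,1)$ and $b$ in such a subset of $W_d$. The divergence from the model with $b=0$ is at most $n\rho^2/2$. The quantile functions are $\rho/2$-separated. Choose $\rho^2=c\min(1,s^d/n)$.

*Part (ii).* Put $x_0=\sqrt2\cos2\pi\zeta_s$. Let $b$ range over such a subset of the space $W_q$ built on the first $s-1$ coordinates. Take
$$y=\sigma_b(\zeta)\epsilon,\qquad\sigma_b=1+\rho(x_0+b)^2,\qquad\epsilon\sim N(0,1).$$
The conditional mean is zero, and $\sigma_b$ has interaction order at most $2q\le d$. Since $x_0(b-b')$ is orthogonal to $b^2-b'^2$, we have $\|\sigma_b-\sigma_{b'}\|\ge2\rho\|b-b'\|\ge\rho$.

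For $\sigma\ge1$, the divergence of $N(0,\sigma^2)$ from $N(0,1)$ is at most $(\sigma-1)^2$. The sample divergence is therefore at most $Cn\rho^2$. Choose $\rho^2=c\min(1,s^q/n)$.

*Part (iii).* We use the standard Gaussian mixture for noise-level estimation; compare Verzelen and Gassiat (2018). Let $w(\zeta)$ be the vector of the $p=2^d\binom sd$ basis functions of $W_d$. It is isotropic, and $|w(\zeta)|^2=p$. Draw $\theta\sim N(0,I_p)$, and put $m_\theta=\sqrt{\rho/p}\,\theta^Tw$, with $\rho\le1/2$. For $\epsilon\sim N(0,1)$, compare
$$y=\epsilon\qquad\text{with}\qquad y=m_\theta(\zeta)+\sqrt{1-\rho}\,\epsilon .$$
The two shapes are at distance $1-\sqrt{1-\rho}\ge\rho/2$.

Given the design, the responses under the mixture have law $N(0,I+\rho O)$. Here $O_{ii}=0$, and $O_{ij}=w(\zeta_i)^Tw(\zeta_j)/p$ for $i\ne j$. The eigenvalues of $\rho O$ are at least $-1/2$, and $x-\log(1+x)\le x^2$ in that range. The divergence of the mixture from the first model is thus at most
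$$\rho^2E\|O\|_F^2/2\le\rho^2n^2/(2p).$$

For $\rho=c\min(1,\sqrt p/n)$, Pinsker's inequality bounds the total variation distance by $1/4$. Conditioning the prior on $|\theta|^2\le8p$ adds at most $1/8$. The two error probabilities of any test then sum to at least $1/2$. Hence $\mathfrak R_D\ge c\rho^2$.

*Part (iv).* We use oscillating alternatives, as in deconvolution (Fan (1991)). Fix a small $\rho$, and keep the same prior on $m_\theta$. Compare $y=m_\theta(\zeta)+\epsilon$ under the error densities
$$\phi(u)\qquad\text{and}\qquad\phi(u)(1+\sin\omega u),$$
where $\phi$ is the standard normal density and $\omega\ge4$.

The means of these densities differ by $\omega e^{-\omega^2/2}$. Their expectations of the 1-Lipschitz function $\omega^{-1}\sin\omega u$ differ by $(1-e^{-2\omega^2})/(2\omega)$. The shapes are therefore at distance at least $1/(4\omega)$.

For $2\le n\le p$ independent isotropic vectors $w_i\in\mathbb R^p$ of norm $\sqrt p$, Vershynin (2012, Theorem 5.62) gives
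$$E\|O\|_{\rm op}\le C\sqrt{a\log n/p},\qquad a=p^{-1}E\max_i\sum_{j\ne i}(w_i^Tw_j)^2 .$$
Apply (S.16) conditionally on $w_i$, with $t=2+2\log n$. This gives $a\le Cn\log^dn$. Under the hypothesis of (iv), with $c$ small, we have $n\le p$ and $\Pr(\|O\|_{\rm op}>1/2)\le1/8$.

Given a design with $\|O\|_{\rm op}\le1/2$, the vector $(m_\theta(\zeta_i))_i$ has covariance $\rho(I+O)\succeq\rho I/2$. It is thus distributed as the sum of i.i.d. variables $Z_i\sim N(0,\rho/2)$ and an independent vector.

The ratio of the two densities of $\epsilon+Z_i$ is $1+E(\sin\omega\epsilon\mid\epsilon+Z_i)$, with the expectation computed under $\phi$. Under $\phi$, the conditional law of $\epsilon$ is normal with variance $\rho/(2+\rho)$. The ratio therefore differs from one by at most $\exp\{-\omega^2\rho/(4+2\rho)\}$.

Taking $\omega^2=C\log n$, with $C$ large, makes the total variation distance between the mixtures at most $1/4$. Conditioning both priors on $|\theta|^2\le8p$ adds at most $1/4$. Hence $\mathfrak R_D\ge c/\omega^2$. ∎

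*Proof of Corollary 1.* Necessity follows from Theorem 2(i)–(iii). Sufficiency for $\mathfrak R_D$ and $\mathfrak R_0$ is Theorem 1. For $\mathfrak R_Q$, let $\hat m=\sum E_n(y\chi_\alpha)\chi_\alpha$, summed over the Walsh basis of $V_{d,K}$. Then
$$E\|\hat m-m\|^2\le LK^{-2r}+\sqrt L\,(sK)^d/n .$$
If $n/s^d\to\infty$, let $K\to\infty$ slowly and take $\hat Q=\hat m+\hat D$. ∎
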